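# Topological Lower Bounds for Local Recovery of Two-layer Neural Networks at Overparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Zhang and Zhang showed that a branch of perfectly generalizing minima of a two-layer network separates from the other global minima, at almost every point, once the sample size reaches its codimension. For width $m$, target width $m_0$ and input dimension $d$, the largest such threshold is $m_0+md$. We ask how far well-chosen inputs can lower these thresholds. We prove: (i) on the branches with the largest threshold, almost every set of fewer than $(1-O(m_0/m+d^{-1/2}))\,md$ inputs fails; (ii) in infinite families governed by powers of two, not even one sample can be saved; and (iii) the saving is always less than one half, and can approach one half.

**Keywords:** neural networks, global minima, recovery stability, non-immersion theorems, regular maps

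## 1 Introduction

An overparameterized network has many global minima, and only some of them represent the target function. These *perfect* minima form finitely many affine branches [8, 14]. Luo, Zhang and Zhang [13] asked when a branch is separated from the imperfect minima, since gradient flow started near a separated point recovers the target. They proved that separation holds almost everywhere once the sample size reaches the codimension of the branch, and fails below the maximal rank of the Hessian. On the most degenerate branches these numbers are $m_0+md$ and $(d+1)m_0$, which differ by a factor of about $m/m_0$. The smaller one is the optimistic sample size of [18], and both were studied experimentally in [19]. We know of no published lower bound for these branches that grows with $m$.

In this paper we close the gap asymptotically, and exactly in infinitely many cases. Counting dimensions cannot do this, because a few real equations can isolate a point in a large space. Indeed, for two exponential neurons an open set of inputs saves almost half of the samples. We show that such savings disappear as the width and the dimension grow. Our lower bounds hold with probability one for every joint density of the inputs, even one chosen with knowledge of the target.

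There are two technical issues. The first is that a zero of a Taylor approximation need not give a zero of the loss. We handle it by averaging over small perturbations of the inputs, which turns separation into a statement about a linear map. That map embeds the tangent bundle of a product of Grassmannians in a trivial bundle. The second issue is that second-order expansions see only $O(d^2)$ directions per cluster of neurons, however large $m$ is. We therefore split a cluster into many blocks and place them on a line so that their masses cancel to high order. Each block then contributes its own Grassmannian.

Several ideas are borrowed. Non-immersion theorems were used to count measurements in quantum tomography [9, 11], and parity arguments give exact counts in low-rank matrix recovery [17]. Signed neuron splitting appears in [16]. Our Grassmannian estimate uses the method of Atiyah and Hirzebruch [2] and is close to results of Walgenbach [15]. We claim no novelty for it, but prove the form we need. The exact results combine Chisholm's theorem on regular maps [5] with the limits of colliding configurations used in [4].

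Section 2 states the results and Section 3 prepares the tools. Section 4 proves the bounds, Section 5 applies them to gradient flow, and Section 6 concludes.

## 2 A Glance at this Paper

### 2.1 Notations and Assumptions

We work in the setting of [13].

**Assumption 2.1 (activation and target).** The activation $\sigma:\mathbb R\to\mathbb R$ is analytic. Its Taylor coefficients $c_j$ at $0$ are non-zero for $j=0$, for infinitely many even $j$, and for infinitely many odd $j$. The target is $f^*(x)=\sum_{t=1}^{m_0}\bar a_t\sigma(\bar w_t\cdot x)$, with $\bar a_t\ne0$ and distinct $\bar w_t\in\mathbb R^d\setminus\{0\}$.

For $m\ge m_0$, parameters $\theta=(a_k,w_k)_{k=1}^m$ and inputs $X=(x_1,\dots,x_n)\in\mathbb R^{nd}$, put
$$g(\theta,x)=\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad R_X(\theta)=\sum_{i=1}^n|g(\theta,x_i)-f^*(x_i)|^2 .$$
The perfect minima form the set $Q^*=\{\theta:g(\theta,\cdot)=f^*\}$. The other zeros of $R_X$ are called *imperfect*.

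We recall the structure of $Q^*$ [13, Section 3.4]. At $\theta^*\in Q^*$, the neurons with a common inner weight form a *cluster*. Let $u_1,\dots,u_r$ be these common weights, ordered so that $u_t=\bar w_t$ for $t\le m_0$. Let $b_t\in\mathbb R^{\kappa_t}$ list the outer weights of cluster $t$, preceded by $-\bar a_t$ if $t\le m_0$. The entries of each $b_t$ sum to zero. Fixing the assignment of neurons to clusters gives a *branch* $Q$. It is open and dense in an affine space of codimension
$$N_r=\sum_{t=1}^r\big((\kappa_t-1)d+1\big)=r+(m+m_0-r)d .$$
Let $l$ be the number of clusters with $\kappa_t=1$.

Call $\theta^*$ *regular* if every $u_t$ is non-zero and $b_t$ has no zero entry whenever $\kappa_t\ge2$. Regular points are open and of full measure in $Q$. At such a point and for $\kappa_t\ge 2$, let $s_t$ be the number of entries of $b_t$ with the less frequent sign, and put
$$\rho_t=\big\lceil 2s_t\|b_t\|_\infty/\|b_t\|_1\big\rceil .$$
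This measures how uneven the weights are. It equals $1$ when entries of the same sign are equal.

An *operator* means a real differential operator on $\mathbb R^d$ with constant coefficients. We write $G_q(V)$ for the Grassmannian of $q$-planes in $V$, and $[\tau^k]$ for extraction of a Taylor coefficient.

### 2.2 Separation Problem

**Definition 2.1 (least separating sample size).** The inputs $X$ *separate* $\theta^*\in Q^*$ if some neighborhood of $\theta^*$ contains no imperfect minimum. Let $n_*(\theta^*)$ be the least $n$ for which the set of such $X\in\mathbb R^{nd}$ is not Lebesgue null. Define $n_*(Q)$ in the same way, requiring $X$ to separate almost every point of $Q$.

The bounds of [13, Theorem 5.4] correspond to $r+(r-l)d\le n_*(Q)\le N_r$.

Suppose that $n<n_*(\theta^*)$ throughout a non-empty relatively open set $O\subseteq Q$. Then almost every $X$ separates *no* point of $O$. Indeed, this holds for a countable dense subset of $O$, and the separated points form a relatively open set. All our lower bounds on $n_*(Q)$ are of this kind.

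**Example.** Take $\sigma=\exp$, $m_0=1$, $m=2$, and the branch $w_1=w_2=\bar w_1$. Here $N_1=2d+1$. Choose as inputs the vertices of a $d$-simplex and one interior point. Such inputs form an open set.

Suppose $R_X(\theta)=0$ and $a_1a_2\neq0$. Dividing the residual by the term whose sign differs from the other two, we get $C_1e^{y_1\cdot x}+C_2e^{y_2\cdot x}=1$ at all inputs, with $C_1,C_2>0$. The equality case of Jensen's inequality forces $y_1=y_2=0$, so $\theta\in Q^*$. Hence $n_*(Q)\le d+2$.

### 2.3 Main Results

The first theorem says that each weight of the less frequent sign costs about $2d$ samples, at any width.

**Theorem 2.1 (cost of mixed signs).** At every regular point,
$$n_*(\theta^*)\ \ge\ l+\sum_{t:\,\kappa_t\ge2}\max\Big\{d+1,\ \ 2s_td-20\big(\rho_td+s_t\sqrt{\rho_td}\,\big)\Big\}.$$

**Theorem 2.2 (optimality of the separation threshold).** Let $Q$ be any branch with $r$ clusters.

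(a) We have $\displaystyle N_r-40\sum_{t:\,\kappa_t\ge3}\big(d+\kappa_t\sqrt d\,\big)\le n_*(Q)\le N_r$.

(b) If $d\ge2m$ and each $\kappa_t$ is $1$ or congruent to $2$ modulo $4$, then $n_*(Q)\ge N_r-2m^2-m\log_2(4d)$.

(c) Suppose that $d$ is a power of two and all $\kappa_t\in\{1,2,4\}$, or that $d=2$ and all $\kappa_t\in\{1,2,4,8,\dots\}$. Then $n_*(Q)=N_r$.

(d) In all cases $n_*(Q)>N_r/2$, and the constant $1/2$ is optimal.

The lower bound is also the typical behavior along a branch.

**Corollary 2.1 (sharp transition at a typical point).** Fix $m_0$, the $\bar a_t$, and $\varepsilon>0$. Let $m\to\infty$ with $\log m=o(d^2)$. On any branch with $r=m_0$, draw the outer weights from the standard Gaussian distribution conditioned on the branch. With probability tending to one, the resulting point is separated by almost no $X$ when $n\le(1-\varepsilon)md$, and by almost every $X$ when $n\ge md+m_0$.

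**Example (continued).** For $m_0=r=1$, the earlier bounds were $d+1\le n_*(Q)\le md+1$. We now have the following.

| Case | $n_*(Q)$ |
|---|---|
| $m=2$, $\sigma=\exp$ | $d+2$ |
| $m=3$, $d$ a power of two | $3d+1$ |
| $d=2$, $m+1$ a power of two | $2m+1$ |
| $m\equiv1 \pmod 4$ fixed, $d\to\infty$ | $md-O(\log d)$ |
| all $m,d$ | $md-O(d+m\sqrt d)$ |

Thus, for $\sigma=\exp$ and $d$ a power of two, the second neuron costs one sample and the third costs $2d-1$.

## 3 Preparing Lemmas and Propositions

### 3.1 Linear Independence of Derivatives of Neurons

For a tuple $D=(D_1,\dots,D_r)$ of operators in the variable $w$, put
$$F_D(x)=\sum_t D_t\,\sigma(w\cdot x)\big|_{w=u_t}.$$
The next proof follows the power series argument of [13, Section 3].

**Lemma 3.1 (independence).** If the $u_t$ are distinct and non-zero and $D\ne0$, then $F_D\not\equiv0$.

*Proof.* Let $P_{ti}$ be the degree $i$ part of the symbol of $D_t$. Choose $e\in\mathbb R^d$ such that the numbers $\pi_t=u_t\cdot e$ are distinct and non-zero, and some $P_{ti}(e)\ne0$. Then
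$$[\tau^j]F_D(\tau e)=c_j\sum_t\pi_t^{\,j}H_t(j),\qquad H_t(j)=\sum_iP_{ti}(e)\,\pi_t^{-i}\,j(j-1)\cdots(j-i+1).$$
The polynomials $H_t$ are not all zero. Let $\pi$ be the largest $|\pi_t|$ with $H_t\neq0$. Let $H_\pm$ be the polynomials belonging to $\pm\pi$, taken to be zero if absent. For one parity of $j$, the polynomial $H_++(-1)^jH_-$ is non-zero, and its term dominates the sum as $j\to\infty$. Infinitely many $c_j$ of that parity are non-zero. ∎

### 3.2 Splitting and Grouping of Weights

Let $V\subseteq\mathbb R^d$ be a subspace. For $A\in G_q(V)$, let $E(A)$ be the span of the operators
$$1,\qquad \partial_v\ \ (v\in V),\qquad \partial_a\partial_v\ \ (a\in A,\ v\in V\cap A^\perp).$$
These spaces form the vector bundle $\mathbb R^{1+\dim V}\oplus TG_q(V)$. A non-empty list of weights *supports* $(V,q)$ if it has a non-zero entry when $V\neq0$, and at least $q+1$ entries of each sign when $q>0$.

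**Lemma 3.2 (splitting).** Let $b$ support $(V,q)$, and let $D\in E(A)$ with $\|D\|\le1$. There are $b'=b+O(\|D\|)$ and points $v_j=O(\|D\|^{1/2})$ such that, for smooth $f$ and $|y|\le1$,
$$\sum_jb_j'f(y+v_j)=\Big(\sum_jb_j\Big)f(y)+Df(y)+O(\|D\|^{3/2}).$$
The constants depend only on $b$, $d$ and $f$.

*Proof.* The quadratic part of the symbol vanishes on $A^\perp$, so it has at most $q$ eigenvalues of each sign. Hence
$$D=\alpha+\partial_\xi+\tfrac12\sum_{i=1}^{2q}\epsilon_i\partial_{y_i}^2,$$
where $y_i=O(\|D\|^{1/2})$, half of the $\epsilon_i$ equal $1$, and half equal $-1$.

On the hyperplane $\sum b_jz_j=0$, the form $\sum b_jz_j^2$ has a positive definite $q$-plane supported on the positive entries of $b$. It has a negative definite $q$-plane supported on the negative entries. So there are vectors $z_1,\dots,z_{2q}$ in this hyperplane with $\sum_jb_jz_{ij}z_{i'j}=\epsilon_i\delta_{ii'}$.

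Set $v_j=\sum_iz_{ij}y_i$. If $\xi\ne0$, add $\xi/b_j$ to one $v_j$ with $b_j\ne0$. Add $\alpha$ to one weight. Taylor's formula gives the claim. ∎

Call $b\in\mathbb R^K$, $K\ge2$, *alternating* if its partial sums $S_1,\dots,S_{K-1}$ are non-zero with alternating signs, and $S_K=0$. This is an open condition among vectors with sum zero.

**Lemma 3.3 (cancellation on a line).** If $b$ is alternating, there are nodes $0=\tau_1<\dots<\tau_K=1$ with $\sum_jb_j\tau_j^i=0$ for $0\le i\le K-2$. Moreover, $\sum_jb_j\tau_j^{K-1}\ne0$.

*Proof.* The alternating vectors with $S_1>0$ form a convex set. It contains $b_j=(-1)^{j-1}\binom{K-1}{j-1}$, for which equally spaced nodes work. We show that solvability is open and closed in this set.

The equations are invariant under affine changes of the nodes. Their Jacobian $(ib_j\tau_j^{i-1})_{1\le i\le K-2}$ has full rank, since all $b_j\ne0$. This gives openness.

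For closedness, consider limiting nodes $0=\tau_1\le\dots\le\tau_K=1$. Let $S$ be the step function equal to $S_j$ on $(\tau_j,\tau_{j+1})$. Summation by parts gives $\int_0^1Sf'=0$ whenever $\deg f\le K-2$. If two nodes coincide, $S$ has at most $K-3$ sign changes. We can then choose $f'$ with the same signs as $S$, a contradiction.

The last assertion follows from the Vandermonde determinant. ∎

**Lemma 3.4 (grouping).** Let $b$ have non-zero entries with sum zero, and define $s,\rho$ as in Section 2.1. Let $p_1,\dots,p_J\ge0$ be integers with $\sum_k(2p_k+8\rho)\le s$. Then $b$ can be partitioned into $3J$ groups whose totals form an alternating vector, so that group $k$ has at least $2p_k+1$ entries of each sign for $k\le J$.

*Proof.* Scale $b$ so that the entries of either sign have total absolute value $s$. Then $\|b\|_\infty\le\rho$, and the positive entries have mean $\mu\le1$.

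Order the positive entries greedily. If the running sum of $b_j-\mu$ is non-positive, take next an entry at least $\mu$. Otherwise take one below $\mu$. The running sum stays in $(-\mu,\rho-\mu]$, so any $i$ consecutive entries sum to at most $i+\rho$. Order the negative entries likewise, by absolute value.

Choose $0=z_0<\dots<z_{3J}=s$ with $z_k-z_{k-1}=2p_k+1+3\rho$ for $k\le J$, and with all other gaps at least $2\rho$. For odd $k<3J$, let $I_k$ consist of the shortest initial segment of positive entries with sum greater than $z_k$, together with the longest initial segment of negative entries with absolute sum at most $z_k$. For even $0<k<3J$, exchange the roles of the signs. Let $I_0$ be empty and let $I_{3J}$ contain everything.

The entries of either sign in $I_k$ have absolute sum in $(z_k-\rho,z_k+\rho]$. Hence the $I_k$ are strictly nested, and the groups $I_k\setminus I_{k-1}$ have an alternating vector of totals. For $k\le J$, each sign contributes absolute sum at least $2p_k+1+\rho$ to group $k$, hence at least $2p_k+1$ entries. ∎

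### 3.3 Non-immersion of Grassmannians

For a closed manifold $M$, let $e(M)$ be the least rank of a trivial bundle containing $TM$. Let $\nu$ be the $2$-adic valuation.

**Lemma 3.5 (a coefficient of small valuation).** Let $P\in\mathbb Z[y_1,\dots,y_k]$ have an odd coefficient, and degree less than $h_j\le d_j$ in $y_j$. There is a multi-index $u$ with $d_j-h_j\le u_j<d_j$ such that
$$\nu\Big([y^u]\,P\prod_j(1+y_j)^{-d_j}\Big)\le\sum_j\log_2(2d_j).$$

*Proof.* Put $\alpha_j=d_j-h_j$. Write $P=\sum_iC_i\prod_j(1+y_j)^{h_j-1-i_j}$, where $0\le i_j<h_j$ and some integer $C_i$ is odd. In multi-index notation, the coefficient in question is
$$\pm\binom{u+\alpha}{\alpha}H(u),\qquad H(u)=\sum_iC_i\binom{\alpha+i}{i}^{-1}\binom{u+\alpha+i}{i}.$$
The square matrix $\big(\binom{u+\alpha+i}{i}\big)_{u,i}$ is unimodular. In one variable, taking finite differences in $u$ makes it triangular with unit diagonal. The general case is a tensor product of such matrices.

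Thus $\nu(H(u))>0$ for all $u$ would make every $C_i$ even. Choose $u$ with $\nu(H(u))\le0$. Kummer's theorem gives $\nu\binom{u_j+\alpha_j}{\alpha_j}\le\log_2(2d_j)$. ∎

**Proposition 3.1 (products of Grassmannians).** If $M=\prod_\beta G_{2p_\beta}(\mathbb R^{d_\beta})$ with $6\le 6p_\beta\le d_\beta$, then
$$e(M)\ge\sum_\beta p_\beta\big(4d_\beta-18p_\beta-2\log_2(4d_\beta)\big).$$

*Proof.* We use standard complex K-theory [10]. First take one factor $G_{2p}(\mathbb R^d)$, and suppose its tangent bundle embeds in the trivial bundle of rank $2k$.

*Step 1: a complex model.* Let $Y=(\mathbb{CP}^{d-1})^p$, with tautological line bundles $L_j$. Then $K(Y)=\mathbb Z[x_1,\dots,x_p]/(x_1^d,\dots,x_p^d)$, where $x_j=L_j-1$. Using the bilinear dot product, define $Y_0\subset Y$ by
$$z_i\cdot z_j=0\quad(i\le j),\qquad z_i\cdot\bar z_j=0\quad(i<j).$$
These are independent linear conditions on the Gram matrix of the vectors $\operatorname{Re}z_j,\operatorname{Im}z_j$. On $Y_0$ these vectors are non-zero and orthogonal, so the equations are transverse. The Thom isomorphism gives a $K(Y)$-linear map $K(Y_0)\to K(Y)$ that sends $1$ to
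$$\prod_{i\le j}(1-L_iL_j)\prod_{i<j}(1-L_iL_j^{-1}).$$

The span $A$ of these $2p$ real vectors defines a map $Y_0\to G_{2p}(\mathbb R^d)$. The tangent bundle $A\otimes A^\perp$ pulls back to the real bundle underlying $E=\bigoplus_jL_j\otimes_{\mathbb C}(A^\perp\otimes\mathbb C)$. Since $A\otimes\mathbb C\cong\bigoplus_i(L_i\oplus L_i^{-1})$, the full exterior algebra of $E$ satisfies
$$[\Lambda^*E]\prod_{i,j}(1+L_iL_j)(1+L_i^{-1}L_j)=\prod_j(1+L_j)^d.$$

*Step 2: divisibility.* By polar decomposition, we may take the real embedding $E\to\mathbb R^{2k}$ to be isometric. The complexified Clifford algebra of a fiber of $E$ then acts on the spinor space $\Delta=\mathbb C^{2^k}$ of $\mathbb R^{2k}$. That algebra is the matrix algebra $\operatorname{End}(\Lambda^*E)$. Hence
$$Y_0\times\Delta\cong\Lambda^*E\otimes\operatorname{Hom}_{\mathrm{Cl}(E)}(\Lambda^*E,\Delta),$$
so $[\Lambda^*E]$ divides $2^k$ in $K(Y_0)$. Pushing forward to $Y$ and dropping units, we find that $\prod_j(1+L_j)^d$ divides $2^k\Pi$ in $K(Y)$, where
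$$\Pi=\prod_{i\le j}(1-L_iL_j)\prod_{i<j}(L_j-L_i)\prod_{i,j}(1+L_iL_j)(L_i+L_j).$$

*Step 3: valuations.* Substitute $L_j=1+2y_j$. Each factor $1-L_j^2$ is exactly divisible by $4$, and each other factor by $2$. Thus $\Pi=2^{3p^2+p}P(y)$, where $P$ has an odd coefficient and degree $6p-1$ in each variable.

When all $u_j<d$, the coefficient of $x^u$ in $2^k\Pi/\prod_j(1+L_j)^d$ is an integer. It equals
$$2^{\,k+3p^2+p-pd-|u|}\;[y^u]\,P\prod_j(1+y_j)^{-d}.$$
Lemma 3.5 with $h_j=6p$ now gives $k\ge2pd-9p^2-p\log_2(4d)$.

For several factors, take the products of the spaces $Y$ and $Y_0$ and the sum of the bundles $E$. The polynomials $P$ multiply in disjoint sets of variables, so the bounds add. Finally, apply this to $M\times M$ with $k=e(M)$. ∎

### 3.4 Curvilinear Operators

Let $\mathcal D_\kappa$ be the space of operators of order less than $\kappa$. It is dual to the polynomials of degree less than $\kappa$, through $f\mapsto Df(0)$. An ideal $I\subset\mathbb R[w_1,\dots,w_d]$ is *punctual of length $\kappa$* if it has codimension $\kappa$ and contains all monomials of degree $\kappa$. Its annihilator $I^\perp\subseteq\mathcal D_\kappa$ has dimension $\kappa$.

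Such an ideal is *curvilinear* if its quotient is isomorphic to $\mathbb R[\tau]/(\tau^\kappa)$. Let $Z_\kappa$ be the union of the spaces $I^\perp$ over curvilinear $I$. Every $D\in Z_\kappa$ has the form
$$Df(0)=[\tau^{\kappa-1}]\,\psi(\tau)f(\gamma(\tau))\tag{1}$$
for a polynomial $\psi$ and a polynomial curve $\gamma$ with $\gamma(0)=0$.

We use three known facts.

1. Over the space of unordered $\kappa$-point configurations in an open $d$-ball, the signed measures on a configuration form a vector bundle. If $d$ and $\kappa$ are powers of two, its dual Stiefel–Whitney class in degree $(\kappa-1)(d-1)$ is non-zero [5]. The case $d=2$ is in [6].
2. Each of these spaces of measures embeds in $\mathcal D_\kappa$. If the configurations shrink to $0$, a subsequence of the spaces converges to $I^\perp$ for a punctual ideal of length $\kappa$. This is compactness of the Hilbert scheme; see [4, Sections 4–5].
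3. For $d=2$, the complex punctual ideals of length $\kappa$ form an irreducible variety of dimension $\kappa-1$, in which the curvilinear ones are open and dense [3].

**Proposition 3.2 (an unavoidable kernel).** Under the hypotheses of Theorem 2.2(c), every linear map $\Lambda:\bigoplus_t\mathcal D_{\kappa_t}\to\mathbb R^{N_r-1}$ vanishes at a non-zero point of $\prod_t\overline{Z_{\kappa_t}}$.

*Proof.* Take the product over $t$ of the bundles in Fact 1, using balls of radius $\varepsilon$ about $0$. If $\Lambda$ were injective on every fiber, this bundle would have a complement of rank $\sum_t(\kappa_t-1)(d-1)-1$. That contradicts Fact 1 and the Künneth formula. Let $\varepsilon\to0$ and use Fact 2. We obtain a unit vector of $\ker\Lambda$ in $\bigoplus_tI_t^\perp$, for some punctual ideals $I_t$.

Curvilinear ideals are jets of graphs over a coordinate axis, so they depend on $(\kappa-1)(d-1)$ parameters. Hence $\dim Z_\kappa\le(\kappa-1)d+1$.

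We claim that the annihilators of the other punctual ideals fill a semialgebraic cone of dimension at most $(\kappa-1)d$. For $d=2$ this follows from Fact 3, and for $\kappa\le2$ there are no other ideals. For $\kappa=4$, a non-curvilinear ideal contains all cubic monomials. Its annihilator is closed under differentiating symbols, and a symbol whose quadratic part has rank $j\ge1$ generates a space of dimension $j+2$. So $j\le2$, and the cone has dimension at most $(d+1)+(2d-1)=3d$.

The tuples involving a non-curvilinear ideal therefore form a cone of dimension at most $N_r-1$. For a dense set of maps $\Lambda$, the kernel meets this cone only at $0$, and so contains a unit vector of $\prod_tZ_{\kappa_t}$. Compactness of the unit sphere gives the assertion for every $\Lambda$. ∎

## 4 Loss Landscape Near $Q^*$

### 4.1 From Inputs to Linear Maps

Sets defined by first-order formulas in analytic functions restricted to compact boxes are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use three of their properties [7]. A definable set of positive measure has interior. The fiber dimension formula holds. Finally, $\dim(\overline S\setminus S)<\dim S$ for non-empty definable $S$. On bounded boxes $Q^*$ is definable, because the identity $g(\theta,\cdot)=f^*$ can be tested on the unit ball.

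The next bound is due to [13]. We include a proof of its version for almost every $X$.

**Lemma 4.1 (upper bound).** If $n\ge N_r$, almost every $X$ separates almost every point of $Q$.

*Proof.* Restrict $\theta$ and $X$ to bounded open boxes. For $\theta\notin Q^*$, the set of $X$ with $R_X(\theta)=0$ has codimension at least $n$. So for almost every $X$, the set $S$ of imperfect minima has dimension at most $(d+1)m-n\le\dim Q$. The non-separated points of $Q$ in the box lie in $\overline S\setminus S$, which is empty or of smaller dimension. Countably many boxes cover everything. ∎

Fix a regular point $\theta^*$. Call a tuple $D$ of operators *attainable* if, along some sequence $\eta\downarrow0$, there are weights $b_t'\to b_t$ and points $v_{tj}\to0$ with
$$\eta^{-1}\sum_jb_{tj}'f(v_{tj})\longrightarrow D_tf(0)\qquad\text{for all }t\text{ and all }f\in C^\infty(\mathbb R^d).\tag{2}$$
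Let $\mathcal C$ be the set of limits of sequences of attainable tuples of bounded order.

**Lemma 4.2 (averaging).** For $n=n_*(\theta^*)$, there are smooth maps $\Phi_t:\mathbb R^d\to\mathbb R^n$ such that
$$\Lambda(D):=\sum_tD_t\Phi_t(0)\ne0\qquad\text{for all }D\in\mathcal C\setminus\{0\}.$$

*Proof.* For some $\delta>0$, the inputs in some bounded box that allow no imperfect minimum in $B(\theta^*,\delta)$ have positive measure. This set is definable, so it contains a product of open balls $B_1\times\dots\times B_n$. Put
$$\Phi_t(v)=\Big(\int_{B_i}\sigma((u_t+v)\cdot x)\,dx\Big)_{i=1}^n ,$$
so that $\Lambda(D)=(\int_{B_i}F_D)_i$.

Let $D$ be attainable. For $t\le m_0$, translate the points in (2) so that $v_{t1}=0$, and rescale the weights so that $b'_{t1}=-\bar a_t$. The translations tend to $0$ and the scaling factors tend to $1$. By the Banach–Steinhaus theorem, the functionals in (2) are equicontinuous on $C^\infty$, so their limits are unchanged.

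Now give the neurons the weights $(b_{tj}',\,u_t+v_{tj})$, omitting the entries that belong to the target. This defines parameters $\theta_\eta\to\theta^*$ with
$$\eta^{-1}\big(g(\theta_\eta,\cdot)-f^*\big)\to F_D\quad\text{pointwise}.$$

Suppose $D\in\mathcal C\setminus\{0\}$ and $\Lambda(D)=0$. By Lemma 3.1, $F_D$ is a non-zero analytic function, so it takes both signs on each $B_i$. These are finitely many strict inequalities. They persist for a nearby attainable tuple, and hence for $g(\theta,\cdot)-f^*$ with some $\theta\in B(\theta^*,\delta)$. This $\theta$ is not in $Q^*$, yet its residual has a zero in each $B_i$. That contradicts the choice of the balls. ∎

### 4.2 Lower Bounds at Every Width

We divide the weights into *blocks* $\beta$, each with a subspace $V_\beta$. Each cluster is treated in one of two ways.

- **Whole cluster.** The list $b_t$ is a single block. We set $V_\beta=\mathbb R^d$ if $\kappa_t\ge2$, and $V_\beta=0$ otherwise.
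- **Chained cluster.** The list $b_t$ is partitioned into $3J$ groups whose totals form an alternating vector. The first $J$ groups are blocks, with $V_\beta=e_1^\perp$. The number $J$ may depend on $t$.

**Proposition 4.1 (separation forces a bundle embedding).** If each block $\beta$ supports $(V_\beta,q_\beta)$, then
$$n_*(\theta^*)\ge\sum_\beta(1+\dim V_\beta)+e\Big(\prod_\beta G_{q_\beta}(V_\beta)\Big).$$

*Proof.* Take $\Phi_t$ from Lemma 4.2, and let $\eta>0$ be small. Give each whole cluster the site $y_\beta=0$. In a chained cluster, let $\tau_1,\dots,\tau_{3J}$ be the nodes of Lemma 3.3 for the group totals. Put $\varepsilon=\eta^{1/(3J-2)}$ and give group $i$ the site $\varepsilon\tau_ie_1$.

We claim that, for small $\eta$, the map
$$\bigoplus_\beta E(A_\beta)\to\mathbb R^n,\qquad(D_\beta)\mapsto\sum_\beta D_\beta\Phi_{t(\beta)}(y_\beta)\tag{3}$$
is injective for all planes $A_\beta\in G_{q_\beta}(V_\beta)$. Here $t(\beta)$ is the cluster containing $\beta$. The image of the operators of order at most one does not depend on the $A_\beta$. Taking the quotient by this image proves the proposition.

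Suppose that (3) has non-zero kernel vectors along a sequence $\eta\to0$. In a chained cluster, denote their components by $D^{(1)},\dots,D^{(J)}$. Let $\delta_i$ be the divided difference at $\varepsilon\tau_1,\dots,\varepsilon\tau_i$. An invertible triangular change of variables gives
$$\sum_{i=1}^JD^{(i)}f(\varepsilon\tau_ie_1)=\sum_{i=1}^J\delta_i\big[\tau\mapsto\widetilde D^{(i)}f(\tau e_1)\big],\tag{4}$$
with $\|D^{(i)}\|\le C\varepsilon^{1-J}\max_k\|\widetilde D^{(k)}\|$. For a whole cluster, put $\widetilde D=D_\beta$.

Normalize so that the largest norm of a $\widetilde D$, over all clusters, is $1$. Pass to a subsequence on which they all converge. Then (4) tends to $D_tf(0)$, where
$$D_t=\sum_{i=1}^J\frac{\partial_1^{\,i-1}}{(i-1)!}\lim\widetilde D^{(i)}.$$
For a whole cluster, put $D_t=\lim\widetilde D$. The operators $\widetilde D^{(i)}$ do not involve $\partial_1$, so no cancellation occurs and $D=(D_t)\ne0$. Passing to the limit in (3) gives $\Lambda(D)=0$.

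It remains to show that $D$ is attainable, which contradicts Lemma 4.2. For a whole cluster, apply Lemma 3.2 to $\eta D_\beta$.

In a chained cluster, move each group to its site, and apply Lemma 3.2 to $\eta D^{(i)}$ in block $i$. These operators have norm $O(\varepsilon^{2J-1})$. So the splitting error is $O(\varepsilon^{3J-3/2})=O(\eta\,\varepsilon^{1/2})$. By Lemma 3.3 and Taylor's formula, the group totals contribute $O(\varepsilon^{3J-1})=O(\eta\,\varepsilon)$. The remaining term is $\eta$ times (4). Thus (2) holds for every cluster, along the same sequence. ∎

Take $q_\beta=2p_\beta$ with $6p_\beta\le\dim V_\beta$. By Propositions 3.1 and 4.1, each block contributes at least
$$1+\dim V_\beta+p_\beta\big(4\dim V_\beta-18p_\beta-2\log_2(4d)\big)\tag{5}$$
to $n_*(\theta^*)$, and these contributions add.

*Proof of Theorem 2.1.* A whole cluster with $p_\beta=0$ contributes $1$ if $\kappa_t=1$, and $d+1$ otherwise. So we need only treat a cluster with $2sd>20(\rho d+s\sqrt{\rho d})$, where we drop the index $t$. This inequality implies $d>100\rho$ and $s>10\rho+10s\sqrt{\rho/d}$. Put
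$$h=\lfloor s/2\rfloor,\qquad p=\lfloor\sqrt{\rho d}\rfloor,\qquad J=\Big\lceil\frac h{p+4\rho}\Big\rceil\le1+\frac h{\sqrt{\rho d}}.$$
Then $6p\le d-1$ and $4\rho J\le0.4s\le h$. Hence there are integers $0\le p_k\le p$ with $\sum_{k=1}^Jp_k=h-4\rho J$.

Since $\sum_k(2p_k+8\rho)=2h\le s$, Lemma 3.4 makes the cluster a chained one whose blocks support $(e_1^\perp,2p_k)$. Also $8+2\log_2d\le3\sqrt d$. By (5), the cluster contributes at least
$$
\begin{aligned}
4d(h-4\rho J)-21h\sqrt{\rho d}
&\ge4hd-16\rho d-37h\sqrt{\rho d}\\
&\ge2sd-20\big(\rho d+s\sqrt{\rho d}\,\big).\qquad∎
\end{aligned}
$$

*Proof of Theorem 2.2(a) and (b).* The upper bound is Lemma 4.1. For each $\kappa_t\ge2$, choose $b_t$ with $\lfloor\kappa_t/2\rfloor$ equal entries of one sign and $\lceil\kappa_t/2\rceil$ equal entries of the other. For $t\le m_0$, scale it so that its first entry is $-\bar a_t$. On a neighborhood in $Q$ of such a regular point, $s_t=\lfloor\kappa_t/2\rfloor$ and $\rho_t\le2$. Theorem 2.1 gives (a).

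For (b), use whole clusters on the same neighborhood, with $p_t=(\kappa_t-2)/4$ when $\kappa_t\ge2$. Then $\sum p_t\le m/4$ and $6p_t\le d$. By (5),
$$n_*(\theta^*)\ge N_r-18\sum p_t^2-2\log_2(4d)\sum p_t,$$
which implies (b). ∎

*Proof of Corollary 2.1.* In a cluster of $k\ge\sqrt m$ neurons, the outer weights are $G_j-\bar G+\bar a_t/k$, where the $G_j$ are independent standard Gaussians with sample mean $\bar G$. With probability tending to one,
$$s_t=(\tfrac12-o(1))k,\qquad\|b_t\|_1\ge k/2,\qquad\|b_t\|_\infty\le2\sqrt{\log k}.$$
Then $\rho_t=O(\sqrt{\log k})=o(\min\{d,k\})$, so the cluster contributes $(1-o(1))kd$ in Theorem 2.1. The smaller clusters contain $o(m)$ neurons in total. The upper bound follows from Lemma 4.1 and Fubini's theorem. ∎

### 4.3 Exact Thresholds

Let $O\subseteq Q$ be the set of regular points at which every $b_t$ with $\kappa_t\ge2$ is alternating. It is non-empty and relatively open.

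**Lemma 4.3 (moving along a curve).** Let $\theta^*\in O$. Every tuple of operators of the form (1), with $\kappa=\kappa_t$ in cluster $t$, lies in $\mathcal C$, subject to one restriction. For odd $\kappa_t\ge3$, the value $\psi(0)$ must be zero or have a prescribed sign depending only on $b_t$.

*Proof.* By taking limits, we may assume $\psi(0)\ne0$ in each cluster. If $\kappa=1$, take $b'=\eta\psi(0)$ and $v=0$.

Otherwise, take the nodes of Lemma 3.3 and put $c=\sum_jb_j\tau_j^{\kappa-1}$. The equation $c\,\varepsilon^{\kappa-1}=\eta\psi(0)$ has a real solution $\varepsilon$ if $\kappa$ is even or $c\,\psi(0)>0$. Set
$$b_j'=b_j\psi(\varepsilon\tau_j)/\psi(0),\qquad v_j=\gamma(\varepsilon\tau_j).$$
Taylor's formula gives $\sum_jb_j'f(v_j)=\eta Df(0)+o(\eta)$. ∎

*Proof of Theorem 2.2(c).* Let $\theta^*\in O$. Each $\kappa_t$ is even or equal to $1$, so $\prod_t\overline{Z_{\kappa_t}}\subseteq\mathcal C$ by Lemma 4.3. If $n_*(\theta^*)<N_r$, the map of Lemma 4.2, padded with zero coordinates, contradicts Proposition 3.2. ∎

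*Proof of Theorem 2.2(d).* Let $\theta^*\in O$. In (1), take $\gamma(\tau)=\tau e_1+\tau^{\lceil\kappa/2\rceil}\zeta(\tau)$, where $\zeta$ has values in $e_1^\perp$. Modulo $\tau^\kappa$,
$$\psi f(\gamma)\equiv\psi f(\tau e_1)+\tau^{\lceil\kappa/2\rceil}(\psi\zeta)\cdot\nabla f(\tau e_1).$$
When $\psi(0)\ne0$, the jets of $\psi$ and $\psi\zeta$ can be chosen independently. Taking limits, we obtain the span of
$$\partial_1^j\quad(j<\kappa),\qquad\partial_1^j\partial_i\quad(j<\lfloor\kappa/2\rfloor,\ 2\le i\le d).$$
For odd $\kappa\ge3$, the sign restriction leaves a closed half-space of this span.

Using the boundaries of these half-spaces, we see that $\mathcal C$ contains a linear space of dimension $l+(d+1)\sum_t\lfloor\kappa_t/2\rfloor>N_r/2$. By Lemma 4.2, $\Lambda$ is injective on it.

In the example of Section 2.2 there is one cluster, with $\kappa=3$. A linear map that vanishes on a closed half-space only at $0$ is injective, so $n_*(Q)\ge d+2$. Hence $n_*(Q)=d+2$ while $N_1=2d+1$, and the ratio tends to $1/2$. ∎

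## 5 Dynamics of Gradient Flow Near $Q^*$

Following [13], a point $\theta^*\in Q^*$ is *recovery stable* if every gradient flow of $R_X$ started sufficiently near it converges to a point of $Q^*$.

**Theorem 5.1 (failure of local recovery).** Let $n<n_*(\theta^*)$. For almost every $X\in\mathbb R^{nd}$, every neighborhood of $\theta^*$ contains a non-empty open set of initial values whose gradient flows converge to imperfect global minima. In particular, $\theta^*$ is not recovery stable.

*Proof.* Local minima of an analytic function are Lyapunov stable for its gradient flow [1]. By Łojasiewicz's inequality, bounded trajectories converge, and all critical points near a zero of $R_X$ are zeros of $R_X$ [12]. So every neighborhood $U$ of a global minimum contains a smaller one whose trajectories converge to global minima in $U$.

For almost every $X$, there are imperfect minima arbitrarily close to $\theta^*$. Apply the preceding statement to one of them, with $U$ disjoint from the closed set $Q^*$. ∎

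The same argument shows that separated points are recovery stable, as observed in [13]. Thus Theorems 2.1 and 2.2 and Corollary 2.1 hold with recovery stability in place of separation. In the cases of Theorem 2.2(c) we obtain an exact zero–one law. For inputs with any joint density, the probability that almost every point of the branch is recovery stable is $0$ for $n<N_r$ and $1$ for $n\ge N_r$.

## 6 Conclusion and Discussion

The separation thresholds of [13] come from a dimension count, and special inputs can beat them. We showed that topology limits the gain. On the most degenerate branches the relative gain is $O(m_0/m+d^{-1/2})$, and in the families of Theorem 2.2(c) there is none. The condition $n>(d+1)m$, given in [13] for recovery stability of all of $Q^*$, is therefore also asymptotically optimal as $d\to\infty$ and $m/m_0\to\infty$.

Some questions remain. We have not determined $n_*(Q)$ exactly in general, nor its leading constant for fixed $d$ as $m\to\infty$, and our numerical constants are not optimized. The lower bounds leave out a null set of inputs, so they do not exclude designs that fail under arbitrarily small perturbations. Finally, Theorem 2.1 gives nothing new when all copies of a target neuron share its sign. Training that selects such points is not subject to this obstruction.
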